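\documentclass{llncs}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\e}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\CC}{\mathscr C}
\newcommand{\KK}{\mathscr K}
\newcommand{\LL}{\mathcal L}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\modd}{\,\mathrm{mod}\,}

\begin{document}

\title{PAC learnability under non-atomic measures beyond Martin's Axiom: cores, Borel rules and uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-atomic learnability beyond Martin's Axiom}
\institute{}
\maketitle

\begin{abstract}
Pestov proved, assuming Martin's Axiom (MA), that a class of Borel sets is PAC learnable under non-atomic measures exactly when its VC dimension modulo countable sets, $d$, is finite. We obtain a stronger conclusion from a much weaker hypothesis, which follows from MA for countable partial orders and holds after adding $\aleph_1$ Cohen reals to any model of set theory. Under this hypothesis the optimal sample complexity is $\Theta((d+\log(1/\delta))/\e)$, and the class agrees, up to universal null sets, with a ``core'' of VC dimension $d$. The existence of a core was conjectured by Pestov. We show that under MA the version of his conjecture with Borel cores is equivalent to the Continuum Hypothesis. Two further criteria are proved in ZFC. One describes the classes learnable by Borel rules. The other describes the image admissible Souslin classes that are uniform Glivenko--Cantelli for non-atomic measures, with the exact order of convergence, and so answers another question of Pestov for these classes.
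\end{abstract}

\section{Introduction}

For a suitably measurable concept class, finiteness of the VC dimension governs both distribution-free PAC learnability and the uniform law of large numbers \cite{BEHW,dudley}. Vidyasagar \cite[Problem 12.8]{vid} asked what replaces it when only the family $P_{na}$ of non-atomic probability measures is allowed. Pestov \cite{P10,P13} answered with the \emph{VC dimension modulo countable sets}, in which uncountable clusters are shattered in place of points. Under Martin's Axiom (MA), a class of Borel sets is learnable under $P_{na}$ if and only if this dimension is finite. For universally separable classes no extra axiom is needed, and the same condition characterizes the uniform Glivenko--Cantelli property with regard to $P_{na}$.

Pestov's proof relies on the $2^{\aleph_0}$-additivity of Lebesgue measure, as does his distribution-free result \cite{P11}. Some care in choosing the learning rule is unavoidable: Campos, Fernandes and Rodrigues \cite{CFR} recently constructed, in ZFC, a consistent rule that fails on a class of VC dimension one. Pestov also left open whether learnability is always explained by a ``core'' of finite VC dimension, and which parameter describes uniform convergence beyond the universally separable case.

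We weaken the axiom, strengthen the conclusion, and address both questions. Call a product $A_1\times\dots\times A_n$ of uncountable Borel subsets of the domain $\Omega$ a \emph{box}. For $\sigma\in\Omega^n$, let $C|\sigma\in\{0,1\}^n$ be the pattern that a concept $C$ cuts on $\sigma$. To a class $\CC$ we attach three parameters, each the supremum of those $n$ for which the stated condition holds (and $0$ if there are none).
\begin{itemize}
\item Pestov's $d=\VC(\CC\modd\omega_1)$: there is a box $A\subseteq\Omega^n$ such that for every $b\in\{0,1\}^n$ some $C\in\CC$ satisfies $C|\sigma=b$ throughout $A$.
\item The \emph{Borel dimension} $d_B$: for every Borel map $g\colon\Omega^n\to\{0,1\}^n$ there are a box $A$ and a concept $C\in\CC$ with $C|\sigma=g(\sigma)$ throughout $A$.
\item The \emph{transversal dimension} $d_T$: there is a box in $\Omega^n$ each of whose elements is shattered by $\CC$.
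\end{itemize}
They coincide for universally separable classes. For image admissible Souslin classes $d\le d_B\le d_T$, and either gap can be infinite.

A \emph{core} of $\CC$ is a family $\mathscr H$ of subsets of $\Omega$ such that each $C\in\CC$ differs from a member of $\mathscr H$ by a universal null set. Our set-theoretic hypothesis is the following.
\begin{itemize}
\item[(R)] \emph{The Cantor space is the union of a chain of sets, all of whose finite powers have the Rothberger property for Borel covers.}
\end{itemize}
The property is recalled in Section \ref{s:roth}. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\CC$ be a non-empty class of Borel subsets of an uncountable standard Borel space.

\smallskip\noindent{\rm (A)} Assume {\rm (R)}. It suffices, for instance, that the real line is not a union of fewer than $2^{\aleph_0}$ nowhere dense sets. Then these conditions are equivalent:
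\begin{enumerate}
\item[1.] $\CC$ is PAC learnable under $P_{na}$.
\item[2.] $d<\infty$.
\item[3.] $\CC$ has a core of finite VC dimension.
\end{enumerate}
The least VC dimension of a core equals $d$. If $2\le d<\infty$, the optimal sample complexity over all rules, proper or not, is $\Theta((d+\log(1/\delta))/\e)$, and it is attained by a majority vote of members of $\CC$.

\smallskip\noindent{\rm (B)} In ZFC, these conditions are equivalent:
\begin{enumerate}
\item[4.] Some Borel rule, not necessarily proper, is PAC for $\CC$ under $P_{na}$.
\item[5.] $d_B<\infty$.
\end{enumerate}
In this case $O((d_B+\log(1/\delta))/\e)$ examples suffice for a Borel rule.

\smallskip\noindent{\rm (C)} In ZFC, if $\CC$ is image admissible Souslin or universally separable, these conditions are equivalent:
\begin{enumerate}
\item[6.] $\CC$ is uniform Glivenko--Cantelli with regard to $P_{na}$.
\item[7.] $d_T<\infty$.
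\end{enumerate}
Moreover, if $d\ge2$ and $n\ge2$, then up to absolute constant factors
\begin{equation}\label{eq:rate}
\sup_{\mu\in P_{na}}\E\sup_{C\in\CC}|\mu_n(C)-\mu(C)|\ \asymp\ \min\Big\{1,\ \sqrt{d/n}+d_T/n\Big\}.
\end{equation}
\end{theorem}

The four conditions on countable subclasses listed in \cite[Theorem 1]{P10} are shown there, in ZFC, to be equivalent to (2), so they can be added to part (A). The equalities $d=d_B=d_T$ explain why a single parameter sufficed in the universally separable part of that theorem.

Hypothesis (R) is strictly weaker than MA. It holds in the Cohen model, where the line is a union of $\aleph_1<2^{\aleph_0}$ null sets, so that the additivity used in \cite{P10,P11,P13} fails. It also holds after any finite support iteration of non-trivial ccc forcings whose length has uncountable cofinality.

The core in part (A) consists of sets that are measurable for every non-atomic measure. Pestov's conjecture can also be read as asking for a core of Borel sets, and then the answer is different.

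\begin{theorem}\label{th:borelcore}
Assume MA. The Continuum Hypothesis (CH) holds if and only if every class of Borel sets that is PAC learnable under $P_{na}$ has a core of Borel sets with finite VC dimension.
\end{theorem}

Two ideas carry most of the proof of Theorem \ref{th:main}. Pestov's rule returns the first consistent concept in a well-ordering of $\CC$. In (A) we well-order the \emph{compact pieces of the graphs} of concepts instead, after which only unions of compact sets have to be measured. In (C) we show that, almost surely, every concept agrees with a member of a fixed countable subclass on all but $d_T$ sample points.

After fixing the setting, we compare the three dimensions and prove the lower bound on sample complexity. We then treat Souslin classes and Borel rules. Additional axioms enter only in Sections \ref{s:roth} and \ref{s:cores}, and Section \ref{s:proof} assembles the proof.

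\section{The setting}

All uncountable standard Borel spaces are isomorphic, so we take $\Omega=\{0,1\}^{\N}$ except in examples. Measures are identified with their completions. Every uncountable Borel set carries a member of $P_{na}$. A set is \emph{universal null} if it is null for every $\mu\in P_{na}$; a Borel set of this kind is countable. We write $\CC|\sigma=\{C|\sigma: C\in\CC\}$, and call $\sigma\in\Omega^n$ \emph{shattered} if $\CC|\sigma=\{0,1\}^n$. Requiring the clusters in the definition of $d$ to be Borel is harmless, since each can be enlarged to an atom of the algebra generated by the $2^n$ shattering concepts.

A \emph{learning rule} $\LL$ assigns a Borel set to every labelled sample $(\sigma,\tau)\in\Omega^n\times\{0,1\}^n$. We require the \emph{error}
\[\sigma\mapsto\mu\big(\LL(\sigma,C|\sigma)\bigtriangleup C\big)\]
to be $\mu^n$-measurable for all $C\in\CC$ and $\mu\in P_{na}$. The rule is \emph{proper} if its values lie in $\CC$. It is \emph{consistent} if it reproduces the labels of every sample labelled by a member of $\CC$. It is \emph{Borel} if the relation $x\in\LL(\sigma,\tau)$ is Borel in $(\sigma,\tau,x)$.

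A rule is \emph{PAC under $P_{na}$}, with \emph{sample complexity} $s(\e,\delta)$, if for all $C\in\CC$, $\mu\in P_{na}$ and $n\ge s(\e,\delta)$ its error exceeds $\e$ with probability at most $\delta$. Throughout, $0<\e,\delta\le1/10$, and implied constants are absolute. As in \cite{P10}, the class is \emph{PAC learnable} if it has a proper PAC rule.

Let $\mu_n$ be the empirical measure of $\sigma\sim\mu^n$, and put
\[\Delta_n(\CC)=\sup_{C\in\CC}|\mu_n(C)-\mu(C)|.\]
The class is \emph{uniform Glivenko--Cantelli with regard to $P_{na}$} if $\Delta_n(\CC)\to0$ in probability, uniformly over $\mu\in P_{na}$. When $\Delta_n(\CC)$ is measurable, this means that $\sup_\mu\E\Delta_n(\CC)\to0$.

The class is \emph{image admissible Souslin} \cite{dudley}, or \emph{Souslin} for short, if it consists of the sections $B_t$, $t\in T$, of a Borel set $B\subseteq Y\times\Omega$, where $T$ is an analytic subset of a Polish space $Y$. Then the sets $\{\sigma:b\in\CC|\sigma\}$ are analytic and $\Delta_n(\CC)$ is measurable. The class is \emph{universally separable} if all its members are pointwise limits of sequences from one countable subclass $\CC'$. Then $\CC|\sigma=\CC'|\sigma$ and $\Delta_n(\CC)=\Delta_n(\CC')$ for every $\sigma$.

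We use the following known results, all theorems of ZFC.
\begin{itemize}
\item[(F1)] Every countable subclass of $\CC$ has VC dimension at most $d$ outside some countable set \cite[Section 5]{P10}. (One deletes the countable members of the Boolean algebra generated by the subclass.)
\item[(F2)] Consider a countable class of VC dimension at most $k$, where $k\ge1$, under an arbitrary probability measure. Then $\E\Delta_n=O(\sqrt{k/n})$ \cite{dudley,VW}. Every proper consistent Borel rule has sample complexity $O((k\log(1/\e)+\log(1/\delta))/\e)$ \cite{BEHW}.
\item[(F3)] For each $n$ there is a list of tuples of distinct indices from $\{1,\dots,n\}$, depending only on $n$, with the following property. In the situation of (F2), the majority vote of the outputs of any proper consistent Borel rule on the corresponding subsamples has sample complexity $O((k+\log(1/\delta))/\e)$ \cite[Theorem 2]{hanneke}.
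\item[(F4)] Let $V\subseteq\{0,1\}^m$ have VC dimension at most $k$. The graph joining the members of $V$ at Hamming distance one can be oriented with all out-degrees at most $k$ \cite{HLW}.
\end{itemize}

\section{VC dimension and boxes}

Boxes detect positive measure. For $n=2$ this is a theorem of Eggleston \cite{egg}, and we include a proof of the form we need.

\begin{lemma}\label{l:box}
A universally measurable set $E\subseteq\Omega^n$ contains a box if and only if $\mu^n(E)>0$ for some $\mu\in P_{na}$.
\end{lemma}

\begin{proof}
If $E$ contains a box, average non-atomic measures carried by its sides.

For the converse we may assume that $E$ is compact, and we use induction on $n$. The case $n=1$ is clear. Let $n>1$ and $\nu=\mu^{n-1}$. For some $c>0$ the set $T=\{x:\nu(E_x)\ge c\}$ is uncountable. Give it the separable metric $\mathrm{dist}(x,y)+\nu(E_x\bigtriangleup E_y)$. After countably many points are discarded, $T$ has no isolated points.

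Fix indices $j(k)<k$ for $k\ge1$, with every value taken infinitely often. Choose distinct $x_0,x_1,\ldots\in T$ such that $x_k$ is within $c2^{-k-1}$ of $x_{j(k)}$. The closure $P$ of this sequence in $\Omega$ is perfect, and $Q=\bigcap_kE_{x_k}$ has measure at least $c/2$. As $E$ is closed, $P\times Q\subseteq E$. By induction $Q$ contains a box. \qed
\end{proof}

Call a Borel map $g\colon\Omega^n\to\{0,1\}^n$ a \emph{witness} for $\CC$ if, for all $C\in\CC$ and $\mu\in P_{na}$,
\[C|\sigma\ne g(\sigma)\quad\text{for $\mu^n$-almost all }\sigma.\]
A witness on $\Omega^n$ yields one on $\Omega^{n+1}$ by appending a constant. So by Lemma \ref{l:box}, $d_B<n$ if and only if there is a witness on $\Omega^n$. Witnesses are almost-everywhere analogues of the pattern avoidance functions of \cite{BHMHY}, and of the computable witnesses that define the effective VC dimension \cite{sterk,DKRS}.

\begin{lemma}\label{l:compare}
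One always has $d\le d_B$ and $d\le d_T$. If $\CC$ is Souslin, then $d_B\le d_T$. If $\CC$ is universally separable, then $d=d_B=d_T$.
\end{lemma}

\begin{proof}
Let $A\subseteq\Omega^n$ be a box as in the definition of $d$. Its elements are shattered, so $d_T\ge n$. By Lemma \ref{l:box}, every Borel $g\colon\Omega^n\to\{0,1\}^n$ is constant on a box inside $A$, and some concept cuts that constant pattern. So $d_B\ge n$.

Let $\CC$ be Souslin, with $n=d_T+1<\infty$. The analytic set $S$ of shattered $n$-tuples is $\mu^n$-null for all $\mu\in P_{na}$. This property of a set is $\mathbf\Pi^1_1$ on $\mathbf\Sigma^1_1$ \cite[29.26]{kechris}, so by the first reflection theorem \cite[35.10]{kechris} it is shared by a Borel set $S'\supseteq S$. The analytic sets $\{\sigma\notin S':b\in\CC|\sigma\}$, $b\in\{0,1\}^n$, have empty intersection. By Novikov's separation theorem \cite[28.5]{kechris} they have Borel supersets $B_b$ with empty intersection. Let $g(\sigma)$ be the first $b$ with $\sigma\notin B_b$. Then $g(\sigma)\notin\CC|\sigma$ outside $S'$, so $g$ is a witness.

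Finally, let $\CC$ be universally separable, with countable dense subclass $\CC'$, and let $d<\infty$. By (F1), no $(d+1)$-tuple avoiding a certain countable set is shattered. Hence $d_T\le d$. The first pattern missing from $\CC'|\sigma$ (or a fixed pattern, if none is missing) defines a witness on $\Omega^{d+1}$, so $d_B\le d$. \qed
\end{proof}

\begin{example}
Pestov's class of all finite and all cofinite sets has $d_T=\infty$. It has $d=d_B=1$, because the constant $(0,1)$ is a witness.
\end{example}

\begin{example}\label{ex:poly}
The graphs of real polynomials form a Souslin class in $\R^2$. Distinct graphs have finite intersection, so $d=1$. We check that $d_B=\infty$.

Given a Borel $g$ on $(\R^2)^n$, choose $b$ such that $g^{-1}(b)$ has positive Lebesgue measure. For $t\in\R^n$ and a polynomial $p$ of degree less than $n$, put
\[\sigma(t,p)=\big(t_i,\ p(t_i)+1-b_i\big)_{i\le n}.\]
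If the $t_i$ are distinct, $p\mapsto(p(t_i))_i$ is a linear isomorphism. By Fubini's theorem there is therefore a $p$ for which $\{t:g(\sigma(t,p))=b\}$ has positive measure, and hence contains a box. Its image under $\sigma(\cdot,p)$ is a box on which both $g$ and the pattern cut by the graph of $p$ equal $b$.
\end{example}

\section{A lower bound on the sample complexity}

We transfer the arguments of \cite{BEHW,EHKV} from points to clusters.

\begin{lemma}\label{l:lower}
Let $k$ be an integer with $2\le k\le d$. Every rule that is PAC for $\CC$ under $P_{na}$ has sample complexity at least $c(k+\log(1/\delta))/\e$, where $c>0$ is absolute.
\end{lemma}

\begin{proof}
Take a box $A_1\times\dots\times A_k$ and concepts $C_b$ as in the definition of $d$. The $A_i$ are disjoint. Let $\lambda_i\in P_{na}$ be carried by $A_i$, and put
\[\mu=(1-8\e)\lambda_k+\frac{8\e}{k-1}\sum_{i<k}\lambda_i.\]
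If $n\le(k-1)/(16\e)$, each $A_i$ with $i<k$ is missed by the sample with probability at least $1/2$. When it is missed, flipping $b_i$ does not change the labelled sample, so the error on $A_i$, averaged over $b$, is $\mu(A_i)/2$. Hence for some target $C_b$ the minimum of $8\e$ and the error has expectation at least $2\e$. For this target the error exceeds $\e$ with probability at least $1/7>\delta$.

Next put $\mu=3\e\lambda_1+(1-3\e)\lambda_2$, and take two targets that agree on $A_2$ and disagree on $A_1$. If the sample lies in $A_2$, their errors sum to at least $3\e$. So for one of them the error exceeds $\e$ with probability at least $(1-3\e)^n/2$. The two estimates together give the claim. \qed
\end{proof}

\section{The Souslin case}

Fix $\mu\in P_{na}$. Every class of Borel sets has a countable subclass that is dense for the distance $\mu(A\bigtriangleup B)$. The next lemma bounds what such a subclass can miss on a sample.

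\begin{lemma}\label{l:hamming}
Let $\CC$ be Souslin with $d_T<\infty$, and let $\CC'$ be a countable dense subclass. For $\mu^n$-almost every $\sigma$, each member of $\CC|\sigma$ is within Hamming distance $d_T$ of a member of $\CC'|\sigma$.
\end{lemma}

\begin{proof}
Partition $\Omega^n$ into finitely many measurable pieces on which $\CC|\sigma$ and $\CC'|\sigma$ are constant. Let $E$ be a piece of positive measure, and let $W$ and $V$ be the respective values. By Lemma \ref{l:box} the shattered $(d_T+1)$-tuples form a null set, so $W$ has VC dimension at most $d_T$.

A \emph{hybrid} of two $n$-tuples takes each coordinate from one or the other. Applying the Cauchy--Schwarz inequality once in each coordinate shows that the pairs $(\sigma,\sigma')$ all of whose hybrids lie in $E$ have measure at least $\mu^n(E)^{2^n}>0$. Fix $\sigma\in E$ for which the set $E'$ of such $\sigma'$ has positive measure.

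Let $b\in W$, and choose $C\in\CC$ with $C|\sigma=b$. For any $C'\in\CC'$ we have
\[\mu^n\{\sigma':C|\sigma'\ne C'|\sigma'\}\le n\mu(C\bigtriangleup C').\]
By density, $C|\sigma'\in\CC'|\sigma'$ for almost all $\sigma'$. Pick such a $\sigma'$ in $E'$, so that $v=C|\sigma'$ belongs to $V$. Evaluating $C$ on the hybrids of $\sigma$ and $\sigma'$ shows that every hybrid of $b$ and $v$ belongs to $W$. Thus $W$ shatters the coordinates where $b$ and $v$ differ, and there are at most $d_T$ of them. \qed
\end{proof}

\begin{theorem}\label{th:gc}
Let $\CC$ be Souslin and $n\ge2$. Put $u_n=\sup_{\mu\in P_{na}}\E\Delta_n(\CC)$. There are absolute constants $c,c'>0$ such that:
\begin{enumerate}
\item[(a)] $u_n\le c'\sqrt{\max\{d,1\}/n}+d_T/n$;
\item[(b)] $u_n\ge\min\{n,d_T\}/(64n)$ if $d_T\ge2$;
\item[(c)] $u_n\ge c\sqrt{\min\{n,d\}/n}$ if $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume $d_T<\infty$. Fix $\mu$ and a countable dense $\CC'\subseteq\CC$. For an open interval $I$ with rational ends, the class $\CC_I=\{C\in\CC:\mu(C)\in I\}$ is Souslin, and $\CC'\cap\CC_I$ is dense in it. Apply Lemma \ref{l:hamming} to all the non-empty $\CC_I$. Almost surely, for every $C\in\CC$ and every $I\ni\mu(C)$, there is $C'\in\CC'$ with $\mu(C')\in I$ and $|\mu_n(C)-\mu_n(C')|\le d_T/n$. Letting $I$ shrink, we get
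\[\Delta_n(\CC)\le\Delta_n(\CC')+d_T/n\quad\text{almost surely}.\]
Since $\mu$ vanishes on countable sets, (F1) and (F2) bound $\E\Delta_n(\CC')$.

(b) Let $m=\min\{n,d_T\}$, and take a box $A_1\times\dots\times A_m$ of shattered tuples. Its sides are disjoint. Let $\mu\in P_{na}$ give each side mass $1/m$. With independent random signs $\eta_i$, the desymmetrization inequality \cite[Lemma 2.3.6]{VW} reads
\[2n\,\E\Delta_n(\CC)\ge\E\sup_{C\in\CC}\Big|\sum_{i\le n}\eta_i\big(1_C(x_i)-\mu(C)\big)\Big|.\]
Given the sample, let $J$ contain one index for each side that is hit. By Jensen's inequality in the remaining signs, restricting the sum to $J$ does not increase the expectation.

The points $x_i$, $i\in J$, are shattered, so some $C$ contains exactly those with $\eta_i=1$. If $J$ has $k_+$ positive and $k_-$ negative signs, the sum for this $C$ is
\[k_+(1-\mu(C))+k_-\mu(C)\ge\min\{k_+,k_-\}.\]
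Splitting $J$ into pairs shows that the right side has mean at least $(|J|-1)/4$. Finally, $\E|J|-1\ge(1-1/e)m-1\ge m/8$, because $n\ge m\ge2$.

(c) Let $m=\min\{n,d\}$, take a box in $\Omega^m$ as in the definition of $d$, and choose $\mu$ as in (b). Then $\Delta_n(\CC)\ge\frac12\sum_i|\mu_n(A_i)-1/m|$ almost surely. Each $n\mu_n(A_i)$ is binomial with mean $n/m\ge1$ and success probability at most $1/2$, so its mean absolute deviation is of order $\sqrt{n/m}$. \qed
\end{proof}

\section{Borel rules and learnability}

In this section $\CC$ is an arbitrary class of Borel sets.

\begin{lemma}\label{l:bnec}
Suppose that a Borel rule, given $n$ examples, has expected error at most $1/4$ for all $C\in\CC$ and $\mu\in P_{na}$. Then $d_B<(n+1)^2$.
\end{lemma}

\begin{proof}
Let $N=(n+1)^2$. For $\sigma=(x_1,\dots,x_N)$ and $b\in\{0,1\}^N$, consider all tuples $(i_0,\dots,i_n)$ of distinct indices. Let $U(\sigma,b)$ be the fraction of them for which the rule, trained on $(x_{i_j},b_{i_j})_{j=1}^n$, gives $x_{i_0}$ a label other than $b_{i_0}$. The average of $U(\sigma,b)$ over $b$ is $1/2$. So we can define a Borel map by letting $g(\sigma)$ be the first $b$ with $U(\sigma,b)\ge1/2$.

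Suppose that $C|\sigma=g(\sigma)$ on a box $A_1\times\dots\times A_N$, for some $C\in\CC$. Choose $\lambda_i\in P_{na}$ carried by $A_i$, and let $\mu=\frac1N\sum_i\lambda_i$. Draw $n$ training points and a test point from $\mu$, each by first drawing a uniform index. The indices are distinct with probability at least $1-n(n+1)/(2N)>1/2$. Given that they are, the probability of a mistake is
\[\int U(\sigma,C|\sigma)\,d(\lambda_1\times\dots\times\lambda_N)\ge1/2.\]
So the expected error exceeds $1/4$, a contradiction. Hence $g$ is a witness. \qed
\end{proof}

For the converse we apply the one-inclusion predictor \cite{HLW} to the labellings that avoid a witness, as in \cite{BHMHY}. The passage to high confidence is the two-martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}.

\begin{lemma}\label{l:bsuf}
Let $k=d_B<\infty$. There is a Borel rule which, for all $C\in\CC$ and $\mu\in P_{na}$, given at least $2m$ examples, has error at most $8(k+\ln(1/\delta))/m$ with probability at least $1-\delta$.
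\end{lemma}

\begin{proof}
Let $g$ be a witness on $\Omega^{k+1}$. For a finite $S\subseteq\Omega$, let $V(S)$ consist of the labellings $b\colon S\to\{0,1\}$ such that
\[(b(y_0),\dots,b(y_k))\ne g(y_0,\dots,y_k)\quad\text{for all distinct }y_0,\dots,y_k\in S.\]
It has VC dimension at most $k$. The lexicographic order on $S$ identifies $V(S)$ with a subset of $\{0,1\}^{|S|}$. For each such subset, fix an orientation as in (F4).

To label a point $x$, let $S$ consist of $x$ and the training points. If one member of $V(S)$ extends the training labels, follow it. If two do, follow the head of the edge between them. If none does, or if there are repeated points, answer $0$. This predictor is Borel and ignores the order of the examples. If $S$ is labelled by a member of $V(S)$, then at most $k$ points of $S$ are mispredicted from the others.

Fix $C$ and $\mu$, and draw $x_1,\dots,x_{2m}$. Almost surely the points are distinct, and $C$ labels each subset $S$ of them by a member of $V(S)$. For $m<t\le2m$, let $h_t$ be the predictor trained on $x_1,\dots,x_{t-1}$. Let $r_t$ be its error, and let $M_t$ indicate a mistake at $x_t$.

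Condition on the unordered set $\{x_1,\dots,x_t\}$ and on $x_{t+1},\dots,x_{2m}$. This determines $M_{t+1},\dots,M_{2m}$, while $M_t=1$ has conditional probability at most $k/t\le k/m$. Removing one factor at a time, we get
\[\E\exp\Big(\sum_tM_t\Big)\le\big(1+(e-1)k/m\big)^m\le e^{2k}.\]
In the other direction, $\E(e^{-M_t}\mid x_1,\dots,x_{t-1})=1-(1-1/e)r_t\le e^{-r_t/2}$, whence $\E\exp\sum_t(r_t/2-M_t)\le1$. The Cauchy--Schwarz inequality now gives $\E\exp(\sum_tr_t/4)\le e^k$. So $\sum_tr_t\le4(k+\ln(1/\delta))$ with probability at least $1-\delta$. The majority vote of the $h_t$ has error at most $\frac2m\sum_tr_t$. On $n$ examples, use this vote with $m=\lfloor n/2\rfloor$. \qed
\end{proof}

\section{Rothberger sets and learnability}\label{s:roth}

A subset $X$ of a standard Borel space $Z$ is \emph{Rothberger} (for Borel covers, cf.\ \cite{ST}) if for every sequence $\mathcal U_1,\mathcal U_2,\dots$ of countable Borel covers of $Z$ one can pick $U_k\in\mathcal U_k$ so that $X\subseteq\bigcup_kU_k$. Call $X$ \emph{small} if $X^m$ is Rothberger in $Z^m$ for every $m\ge1$. Both properties pass to subsets and to images under Borel maps. So (R) says that every uncountable standard Borel space is the union of a family of small sets linearly ordered by inclusion.

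\begin{lemma}\label{l:R}
Hypothesis {\rm (R)} holds if the line is not a union of fewer than $2^{\aleph_0}$ nowhere dense sets, and so under MA for countable partial orders. It also holds after any finite support iteration of non-trivial ccc forcings whose length has uncountable cofinality, in particular after adding $\aleph_1$ Cohen reals.
\end{lemma}

\begin{proof}
Let $\mathcal U_k=\{U_{k,j}:j\in\N\}$ be Borel covers of $\Omega^m$. For $z\in\Omega^m$, the set
\[G_z=\{f\in\N^\N: z\in U_{k,f(k)}\text{ for some }k\}\]
is dense and open. Any $f\in\bigcap_{z\in X^m}G_z$ provides the selection required for $X^m$.

Under the first assumption such an $f$ exists whenever $|X|<2^{\aleph_0}$. The proper initial segments of a well-ordering of $\Omega$ in type $2^{\aleph_0}$ then form the required chain.

For an iteration, let $X_\xi$ be the set of points of $\Omega$ in the $\xi$-th intermediate model. These sets form a chain covering $\Omega$. Codes for the given covers appear at some stage $\zeta\ge\xi$, and then every $G_z$ with $z\in X_\xi^m$ is coded at stage $\zeta$. By stage $\zeta+\omega$ the iteration adds a Cohen real over that model, and it lies in all these $G_z$. \qed
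\end{proof}

For a compact metrizable space $Z$, let $K(Z)$ be the Polish space of its compact subsets. Finite products and finite intersections of compact sets are Borel operations \cite{kechris}. The next lemma takes the place of the Martin--Solovay theorem. It adapts the known link between unions of closed null sets and coverings by meagre sets; see \cite{BS}.

\begin{lemma}\label{l:add}
Let $Z$ be compact, metrizable and zero-dimensional, let $\nu$ be a Borel probability measure on $Z$, and let $\KK\subseteq K(Z)$ be Rothberger. There is a countable $\KK_0\subseteq\KK$ such that $\bigcup\KK\setminus\bigcup\KK_0$ is $\nu$-null. In particular, $\bigcup\KK$ is measurable.
\end{lemma}

\begin{proof}
Choose a countable $\KK_0$ whose union $B$ has the largest possible measure, and put $\nu'(A)=\nu(A\setminus B)$. All members of $\KK$ are $\nu'$-null. Given $\gamma>0$, let $\mathcal U_k$ consist of the Borel sets
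\[\{K\in K(Z):K\subseteq U\ \text{ or }\ \nu'(K)>0\},\]
where $U$ ranges over the clopen sets with $\nu'(U)<\gamma2^{-k}$. This is a countable cover of $K(Z)$. The Rothberger property yields such clopen sets $U_1,U_2,\dots$ with every $K\in\KK$ contained in one of them. So $\bigcup\KK$ has outer $\nu'$-measure at most $\gamma$, and $\gamma$ was arbitrary. \qed
\end{proof}

\begin{theorem}[Assuming (R)]\label{th:rule}
Every non-empty class $\CC$ of Borel sets has a proper consistent rule $\LL$ with the following property. For each $C\in\CC$ and each Borel probability measure $\mu$, there are a countable subclass $\CC'\ni C$ and a Borel rule $\LL'$, proper and consistent for $\CC'$, such that for all $n$
\[\LL(\sigma,C|\sigma)=\LL'(\sigma,C|\sigma)\quad\text{for $\mu^n$-almost all }\sigma.\]
\end{theorem}

\begin{proof}
Put $Z=\Omega\times\{0,1\}$, so that labelled samples are points of $Z^n$. Let $\Gamma_C\subseteq Z$ be the graph of the indicator of $C$. Let $\KK$ be the family of compact sets contained in $\Gamma_C$ for some $C\in\CC$, and for each $K\in\KK$ choose one such concept $C_K$.

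By (R), $K(Z)$ is covered by a chain of small sets. Passing to a cofinal subchain, we may assume that the chain is well-ordered. Order the members of $\KK$ by the first set of the chain containing them, breaking ties by any well-ordering. This gives a well-ordering $\prec$ of $\KK$ in which each set $\{K':K'\prec K\}$ is small.

For $z\in Z^n$, let $\LL(z)=C_K$, where $K$ is the first member of $\KK$ with $z\in K^n$. If there is none, return a fixed concept. Finite sets are compact, so $K$ exists whenever the labels come from a member of $\CC$, and then $C_K$ reproduces them. Thus $\LL$ is proper and consistent.

Fix $C$, $\mu$ and $n$, and let $\nu$ be the law of the labelled sample. The rule equals $C_K$ on
\[D_K=K^n\setminus\bigcup_{K'\prec K}(K')^n.\]
The family $\{(K')^n:K'\prec K\}$ is Rothberger in $K(Z^n)$. By Lemma \ref{l:add}, $D_K$ is $\nu$-measurable, and $K^n$ is covered up to a null set by $D_K$ and countably many sets $(K')^n$ with $K'\prec K$. Transfinite induction now shows that every $K^n$ is covered up to a null set by countably many of the sets $D_{K'}$.

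By inner regularity there are compact $K_j\subseteq\Gamma_C$ with $\nu(K_j^n)\to1$. They belong to $\KK$. Hence countably many of the disjoint sets $D_K$ cover $\nu$-almost all of $Z^n$. Replace each of them by a Borel subset of the same measure.

Do this for every $n$. Let $\CC'$ consist of $C$ and the countably many concepts $C_K$ involved. Let $\LL'$ agree with $\LL$ on the chosen Borel sets. Elsewhere, let it return the first member of $\CC'$ that reproduces the labels, in a fixed enumeration, or $C$ if there is none. Then $\LL'$ has the stated properties. In particular, the error of $\LL$ agrees almost everywhere with a Borel function, so $\LL$ meets the measurability requirement. \qed
\end{proof}

\begin{corollary}[Assuming (R)]\label{c:learn}
Suppose $d\le k$, where $1\le k<\infty$. Then $\CC$ is PAC learnable under $P_{na}$ by a proper consistent rule with sample complexity $O((k\log(1/\e)+\log(1/\delta))/\e)$. A majority vote of members of $\CC$ achieves $O((k+\log(1/\delta))/\e)$.
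\end{corollary}

\begin{proof}
Use the rule $\LL$ of Theorem \ref{th:rule}, and its majority vote over the subsamples in (F3). Given $C$ and $\mu\in P_{na}$, these almost surely coincide with $\LL'$ and its majority vote, because each subsample is itself an i.i.d.\ sample. By (F1), $\CC'$ has VC dimension at most $k$ on a Borel set of full measure. Apply (F2) and (F3) on that set. The resulting bounds do not depend on $C$ or $\mu$. \qed
\end{proof}

Theorem \ref{th:rule} allows measures with atoms. So the same proof replaces MA by (R) in the result of \cite{P11} that every class of Borel sets of finite VC dimension is distribution-free PAC learnable.

\section{Cores}\label{s:cores}

Pestov \cite{P10} identifies $d$ with the VC dimension of $\CC$ on the ultrafilters that contain no countable set. We obtain a core by attaching such an ultrafilter to every point, in the manner of the liftings of von Neumann and Stone \cite{NS}.

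\begin{lemma}\label{l:lift}
Let $(\KK_\xi)$ be a chain of families of subsets of $\Omega$. Let $N_\xi$ be the union of all those finite intersections of members of $\KK_\xi$ that are countable. There is a map $\rho\colon2^\Omega\to2^\Omega$, commuting with complements, such that
\begin{enumerate}
\item[(a)] $K\setminus N_\xi\subseteq\rho(A)$ whenever $K\in\KK_\xi$ and $K\subseteq A$;
\item[(b)] $\{\rho(C):C\in\CC\}$ has VC dimension at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\Omega$, let $\mathcal F_x$ consist of the sets $K\ni x$ that belong to some $\KK_\xi$ with $x\notin N_\xi$. Finitely many members of $\mathcal F_x$ lie in a single such $\KK_\xi$. Their intersection contains $x\notin N_\xi$, so it is uncountable. Hence $\mathcal F_x$ and the co-countable sets are contained in an ultrafilter $u_x$. Put $\rho(A)=\{x:A\in u_x\}$. This map commutes with complements and satisfies (a).

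Suppose that for each $b\in\{0,1\}^n$ the set $\rho(C_b)$ cuts the pattern $b$ on $(x_1,\dots,x_n)$. The Borel set $A_i=\{y:1_{C_b}(y)=b_i\text{ for all }b\}$ belongs to $u_{x_i}$, so it is uncountable. The box $A_1\times\dots\times A_n$ shows that $n\le d$. \qed
\end{proof}

\begin{theorem}\label{th:core}
Every core of $\CC$ has VC dimension at least $d$. Under {\rm (R)} there is a core of VC dimension $d$. Under CH there is one consisting of Borel sets.
\end{theorem}

\begin{proof}
Take a box in $\Omega^n$ and concepts $C_b$ as in the definition of $d$. The $C_b$ differ from members of a given core by $2^n$ universal null sets, which cannot cover any side of the box. Choosing one remaining point in each side gives a tuple shattered by the core.

Under (R), apply Lemma \ref{l:lift} to a chain of small sets covering $K(\Omega)$. Let $\mu\in P_{na}$. For each $m$, those $m$-fold intersections of members of $\KK_\xi$ that are countable form a Rothberger family of null compact sets. By Lemma \ref{l:add}, $\mu(N_\xi)=0$. For a Borel set $A$, property (a) and inner regularity now show that $A\setminus\rho(A)$ is null. So is $\rho(A)\setminus A=A^c\setminus\rho(A^c)$. As $\mu$ was arbitrary, $\{\rho(C):C\in\CC\}$ is a core.

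Under CH, use instead a chain of countable families exhausting the Borel sets. Each $N_\xi$ is then countable, and hence so is $A\bigtriangleup\rho(A)$ for every Borel $A$. \qed
\end{proof}

\begin{remark}\label{r:random}
Some hypothesis is needed for a core of dimension $d$. In the random real model there is a non-null set $X\subseteq\R$ of size $\aleph_1<2^{\aleph_0}$, and universal null sets have size at most $\aleph_1$ (Baumgartner and Laver; see \cite{miller}). On $\R^2\times\{0,1\}$ consider the class consisting of $\emptyset$, the sets $V_x=\{x\}\times\R\times\{0,1\}$, and the sets $W_{y,i}=\R\times\{y\}\times\{i\}$. It has $d=1$. Given a core, choose $y$ that is not the second coordinate of any point where $\emptyset$ or some $V_x$, $x\in X$, is modified. Then choose $x\in X$ such that $W_{y,0}$ and $W_{y,1}$ are unmodified at $(x,y,0)$ and $(x,y,1)$. The core shatters these two points.
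\end{remark}

It remains to rule out Borel cores under MA+$\neg$CH. The first step of the next proof is the thinning argument for almost disjoint families that goes back to Baumgartner \cite{baum} and Wage \cite{wage}.

\begin{lemma}[Assuming MA+$\neg$CH]\label{l:ad}
There are a set $X\subseteq\Omega$ of size $\aleph_1$ and compact sets $K_\alpha$, $\alpha<\omega_2$, with finite pairwise intersections, such that every $K_\alpha\cap X$ is uncountable.
\end{lemma}

\begin{proof}
Start with disjoint perfect sets $K_\alpha$, $\alpha<\omega_1$, and let $X$ contain $\aleph_1$ points of each. At a later stage, list the sets already built, without repetition, as $L_\xi$, $\xi<\omega_1$. Their pairwise intersections are finite, so we can choose
\[y_\xi\in(X\cap L_\xi)\setminus\bigcup_{\zeta<\xi}L_\zeta.\]
These points are distinct.

\emph{Step 1: an uncountable $Y\subseteq X$ meeting each $L_\zeta$ in a finite set.} Consider pairs $(F,E)$ of finite subsets of $\omega_1$. Say that $(F',E')$ extends $(F,E)$ if $F'\supseteq F$, $E'\supseteq E$, and $y_\xi\notin L_\zeta$ for all $\xi\in F'\setminus F$ and $\zeta\in E$.

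Suppose that $(F_i,E_i)$, $i<\omega_1$, is an antichain. After thinning, the sets $S_i=F_i\cup E_i$ form a $\Delta$-system with root $S$, where $S<S_i\setminus S<S_j\setminus S$ for $i<j$. We may also assume that $F_i\cap S$ and $E_i\cap S$ are constant, and that $F_i\setminus S=\{\xi(i,1),\dots,\xi(i,m)\}$ with $m$ fixed. Recall that $y_\xi\notin L_\zeta$ for $\zeta<\xi$. So for $i<j$, the only possible obstruction to $(F_i\cup F_j,E_i\cup E_j)$ being a common extension is that
\[y_{\xi(i,a)}\in L_\zeta\quad\text{for some }a\le m\text{ and }\zeta\in E_j\setminus S.\]
Fix a non-principal ultrafilter on $\omega$. For each $j\ge\omega$, one pair $(a_j,\zeta_j)$ works for a set of $i<\omega$ in the ultrafilter. Take $j\ne j'$ with $a_j=a_{j'}$. Then $\zeta_j\ne\zeta_{j'}$, yet $L_{\zeta_j}\cap L_{\zeta_{j'}}$ is infinite. This contradiction shows that the order is ccc.

For each $\zeta$, the conditions with $\zeta\in E$ and $F\not\subseteq\zeta$ are dense. By MA some filter meets all these dense sets. Let $Y$ consist of the $y_\xi$ with $\xi$ in the first coordinate of a member of the filter. Then $Y$ is uncountable. If $(F,E)$ is in the filter and $\zeta\in E$, then $Y\cap L_\zeta\subseteq\{y_\xi:\xi\in F\}$.

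\emph{Step 2: the next compact set.} Each $L_\zeta\setminus Y$ is $\sigma$-compact, so $\bigcup_\zeta L_\zeta\setminus Y$ is a union of $\aleph_1$ compact sets $M$. List the clopen sets as $U_k$, $k\in\N$, each infinitely often. Put $a_y=\{k:y\in U_k\}$ for $y\in Y$, and $b_M=\{k:M\subseteq U_k\}$. Each $b_M$ remains infinite after finitely many $a_y$ are removed. By Solovay's lemma \cite[Theorem II.2.15]{kunen}, MA then provides $I\subseteq\N$ that meets every $a_y$ in a finite set and every $b_M$ in an infinite set.

The points that lie in only finitely many $U_k$, $k\in I$, form a $\sigma$-compact set which contains $Y$ and misses every $M$. One of its compact pieces, $K$, contains uncountably many points of $Y$. Also $K\cap L_\zeta\subseteq Y\cap L_\zeta$ is finite for every $\zeta$. Take $K$ as the next set. \qed
\end{proof}

\begin{theorem}[Assuming MA+$\neg$CH]\label{th:nocore}
There is a class of closed subsets of $\Omega\times\N$ with $d=1$, all of whose Borel cores have infinite VC dimension.
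\end{theorem}

\begin{proof}
Take $X$ and $K_\alpha$ from Lemma \ref{l:ad}. Let $S_\alpha$, $\alpha<\omega_2$, be an independent family of subsets of $\N$, and put $C_\alpha=K_\alpha\times S_\alpha$. These sets are uncountable and have countable pairwise intersections, so $d=1$.

Let $H_\alpha$ be Borel sets with $H_\alpha\bigtriangleup C_\alpha$ universal null, and hence countable. For each $\alpha$ there is $x_\alpha\in K_\alpha\cap X$ such that $H_\alpha$ and $C_\alpha$ agree on $\{x_\alpha\}\times\N$. Since $|X|=\aleph_1$, one point $x$ equals $x_\alpha$ for infinitely many $\alpha$. On $\{x\}\times\N$ the corresponding $H_\alpha$ trace an infinite independent family. Given $n$, index $2^n$ of its members by the subsets $J\subseteq\{1,\dots,n\}$. By independence, for each $i\le n$ there is a point lying in exactly those members with $i\in J$. These $n$ points are shattered. \qed
\end{proof}

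\section{The proof of the main theorem}\label{s:proof}

\emph{Part (A).} The sufficient condition for (R) is in Lemma \ref{l:R}.

\noindent(1)$\Rightarrow$(2): if $d=\infty$, Lemma \ref{l:lower} applies with every $k$, so no rule is PAC.

\noindent(2)$\Rightarrow$(1): by Corollary \ref{c:learn}. The same corollary and Lemma \ref{l:lower} give the optimal sample complexity.

\noindent(2)$\Leftrightarrow$(3): by Theorem \ref{th:core}, which also gives the least dimension of a core.

\smallskip\noindent\emph{Part (B).} (4)$\Rightarrow$(5): with $s(1/10,1/10)$ examples the expected error is at most $1/5$, so Lemma \ref{l:bnec} applies.

\noindent(5)$\Rightarrow$(4), with the stated bound: by Lemma \ref{l:bsuf}.

\smallskip\noindent\emph{Part (C).} Let $\CC$ be Souslin. Theorem \ref{th:gc}(b) gives (6)$\Rightarrow$(7). Theorem \ref{th:gc}(a) and $d\le d_T$ give (7)$\Rightarrow$(6). The three estimates of that theorem, with $\Delta_n\le1$, give (\ref{eq:rate}). A universally separable class can be replaced by its countable dense subclass, which is Souslin. This changes neither $\Delta_n$ nor $d_T$, and $d=d_T$ for both classes by Lemma \ref{l:compare}. \qed

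\smallskip\noindent\emph{Proof of Theorem \ref{th:borelcore}.} Under CH, a learnable class has $d<\infty$, and Theorem \ref{th:core} supplies a Borel core. Under MA+$\neg$CH, the class of Theorem \ref{th:nocore} is learnable by part (A) and has no Borel core of finite VC dimension. \qed

\section{Conclusion}

Under non-atomic measures, the role of the classical VC dimension is shared by three parameters. Learnability by arbitrary rules and the existence of a core are governed by $d$, assuming (R). Learnability by Borel rules is governed by $d_B$, and uniform convergence for Souslin classes by $d_T$, both in ZFC. By Example \ref{ex:poly}, the rule in part (A) cannot in general be Borel, even for a Souslin class.

Several points remain open. Remark \ref{r:random} shows that part (A) as a whole is not a theorem of ZFC, but we do not know whether it implies (R). Our Borel rules are not proper, and it would be interesting to know when proper ones exist. Lemmas \ref{l:bnec} and \ref{l:bsuf} place the Borel sample complexity at constant accuracy between the orders $\sqrt{d_B}$ and $d_B$, and we have no parameter that determines it exactly. Finally, part (C) does not cover classes without any measurability assumption.

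\begin{thebibliography}{99}

\bibitem{ACSZ} Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: Proc. FOCS (2023)

\bibitem{BS} Bartoszy\'nski, T., Shelah, S.: Closed measure zero sets. Ann. Pure Appl. Logic 58 (1992)

\bibitem{baum} Baumgartner, J.E.: Almost-disjoint sets, the dense set problem and the partition calculus. Ann. Math. Logic 9 (1976)

\bibitem{BEHW} Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik--Chervonenkis dimension. J. ACM 36 (1989)

\bibitem{BHMHY} Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A.: A theory of universal learning. In: Proc. STOC (2021)

\bibitem{CFR} Campos, M.J.A., Fernandes, G., Rodrigues, V.O.: A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246 (2026)

\bibitem{DKRS} Delle Rose, V., Kozachinskiy, A., Rojas, C., Steifer, T.: Find a witness or shatter: the landscape of computable PAC learning. In: Proc. COLT (2023)

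\bibitem{dudley} Dudley, R.M.: Uniform Central Limit Theorems. Cambridge University Press (1999)

\bibitem{egg} Eggleston, H.G.: Two measure properties of Cartesian product sets. Quart. J. Math. Oxford 5 (1954)

\bibitem{EHKV} Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Inform. and Comput. 82 (1989)

\bibitem{hanneke} Hanneke, S.: The optimal sample complexity of PAC learning. J. Mach. Learn. Res. 17 (2016)

\bibitem{HLW} Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting $\{0,1\}$-functions on randomly drawn points. Inform. and Comput. 115 (1994)

\bibitem{kechris} Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)

\bibitem{kunen} Kunen, K.: Set Theory: An Introduction to Independence Proofs. North-Holland (1980)

\bibitem{miller} Miller, A.W.: Special subsets of the real line. In: Handbook of Set-Theoretic Topology. North-Holland (1984)

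\bibitem{NS} von Neumann, J., Stone, M.H.: The determination of representative elements in the residual classes of a Boolean algebra. Fund. Math. 25 (1935)

\bibitem{P10} Pestov, V.: PAC learnability of a concept class under non-atomic measures: a problem by Vidyasagar. In: Proc. ALT (2010); arXiv:1006.5090

\bibitem{P11} Pestov, V.: PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. In: Proc. IJCNN (2011); arXiv:1104.2097

\bibitem{P13} Pestov, V.: PAC learnability under non-atomic measures: a problem by Vidyasagar. Theoret. Comput. Sci. 473 (2013); arXiv:1105.5669

\bibitem{ST} Scheepers, M., Tsaban, B.: The combinatorics of Borel covers. Topology Appl. 121 (2002)

\bibitem{sterk} Sterkenburg, T.F.: On characterizations of learnability with computable learners. In: Proc. COLT (2022)

\bibitem{VW} van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)

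\bibitem{vid} Vidyasagar, M.: Learning and Generalisation, with Applications to Neural Networks, 2nd edn. Springer (2003)

\bibitem{wage} Wage, M.L.: Almost disjoint sets and Martin's axiom. J. Symbolic Logic 44 (1979)

\end{thebibliography}

\end{document}
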